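# Causal Representation Learning by Grouping Is Identifiable under Unknown Non-Invertible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping of the observed variables makes Causal Representation Learning (CRL) identifiable from one observational distribution, provided that each group is an invertible function of its latent variables. Real sensors lose information, usually in an unknown way. Here we replace each mixing function by an unknown noisy channel. The noise may be non-additive, biased, signal-dependent and arbitrarily large; we require a regularity condition of the ordinary-smooth type. We prove that the pairwise form of the latent interactions identifies the joint distribution of the latent and observed variables, up to permutation and variable-wise transformations. The noise, the minimal number of latent variables and their graph are thus identified together. Each latent variable is measured by only one sensor, and all groups may interact. We give explicit conditions for sparse graphs, and a result for generic potential functions which allows dense graphs and as few as four groups. The proof transports the score identity of any competing model to the true latent space, and shows that its terms must act there by multiplication.

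## 1 Introduction

CRL aims to recover high-level causal variables and their relations from low-level observations (Schölkopf et al., 2021). Even independent components cannot be recovered from a general nonlinear mixture (Hyvärinen & Pajunen, 1999), so some structure is needed. Morioka & Hyvärinen (2024) found one that is often available for free. Suppose that the observations come in groups, such as sensors or modalities, and that the latent variables of different groups interact through pairwise potentials. Under nondegeneracy conditions, the latent variables and their graph are then identifiable without supervision or interventions.

That theory assumes that each group of observations determines its latent variables exactly. Its proof differentiates the observed log-density, which inherits the pairwise form by a change of variables. With noise, the observed density is an integral over the latent variables. In general it has interactions of every order, and the argument cannot start.

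There are two standard remedies. Deconvolution removes noise that is added to the signal independently of it. Multi-view methods allow more general noise, but need several conditionally independent measurements of the same latent variable. Neither describes the situation for which grouping was designed, in which each sensor measures its own variables once, in its own unknown way, and these variables influence one another.

Here we show that no additional measurement is needed: the pairwise structure identifies the noise as well. Any other pairwise model with regular channels that produces the same data must contain the true latent variables. If it has the same number of variables, it is the true model up to relabeling and variable-wise transformations. We put no sparsity, completeness or genericity condition on the competing latent distribution.

## 2 Related Works

The closest work is Morioka & Hyvärinen (2024), whose latent model we adopt. Sun et al. (2025) identify components from multimodal data by sparsity of the cross-modal connections. They allow nuisance variables, but the latent and nuisance variables together must be recoverable from the observation. Benhamza et al. (2026) extend this approach to partially shared variables. In our setting the latent variables cannot in general be recovered from any observation.

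In nonlinear ICA, Khemakhem et al. (2020) allow additive noise of known distribution. Hälvä et al. (2021) allow an unknown distribution, by arguments related to the deconvolution theorem of Gassiat et al. (2022). In both cases the noise is added after the mixing and is independent of the signal. Gresele et al. (2020) allow component-wise corruption before the mixing, with independent sources shared by the views. Zhang et al. (2018) study measurement error in linear non-Gaussian causal models.

General noise has mainly been treated through three conditionally independent views. For finitely many latent states this rests on Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). For continuous variables, Hu & Schennach (2008) proposed an operator diagonalization. Zheng et al. (2025) apply it to representation learning, and Li et al. (2026) study it under misspecified structure. Sahani (2026) treats conditionally independent views with exponential-family recognition models. Our proofs use none of these results.

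The three-view structure is absent from our model. The groups are independent given all the latent variables, but no proper subset of the groups measures all of those variables. Given the variables of only some groups, the remaining groups still interact.

We borrow several tools. The score identity is the integration by parts of Stein (1981) and Hyvärinen (2005). The elimination of terms by differencing follows the Darmois–Skitovich method (Kagan et al., 1973). Lemma 1 adapts the commutator argument of Kleinecke (1957) and Shirokov (1956). The last step, from groups to single variables, is the usual cross-derivative argument (Hyvärinen et al., 2019; Morioka & Hyvärinen, 2024). A related idea in quantum physics is that a description with local interactions is typically unique (Cotler et al., 2019; Qi & Ranard, 2019).

## 3 Model Definition

The latent variables are divided into $M$ groups $\mathcal V^1,\dots,\mathcal V^M$ of sizes $d_1,\dots,d_M$. Each variable ranges over a compact interval, rescaled to $[0,1]$, so that $s^m\in\mathcal S^m=[0,1]^{d_m}$. We write $s^{-m}$ for the other groups. *Smooth* means $C^\infty$ up to the boundary.

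**Observation Model.** Group $m$ is observed through an unknown Markov kernel, or *channel*, $K^m$, with values in a standard Borel space:

$$P(dx\mid s)=\prod_{m=1}^M K^m(dx^m\mid s^m). \tag{1}$$

For a square-integrable statistic $g(x^m)$, put $(K^mg)(s^m)=E[g(x^m)\mid s^m]$. Let $\mathcal R^m\subset L^2(\mathcal S^m)$ be the set of these functions, that is, the functions of $s^m$ that have an unbiased estimator of finite variance. It is a Hilbert space with norm $\|u\|=\min\{\|g\|_2:K^mg=u\}$.

**Definition 1** (Regular channel). The channel $K^m$ is *regular* if $\mathcal R^m$ is closed under multiplication by smooth functions, and the smooth functions are dense in $\mathcal R^m$.

A noiseless invertible mixing is regular, with $\mathcal R^m=L^2$. So is any channel whose $\mathcal R^m$ is a Sobolev space, which is the familiar ordinary-smooth or mildly ill-posed case (Fan, 1991; Chen & Reiss, 2011). The degree of ill-posedness need not be known. The following examples are verified in Supplementary Material E. In all of them, $h$ is an arbitrary injective measurable map.

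**Illustrative Example 1: Noise inside a Nonlinear Sensor.** Let $x^m=h(f(s^m)+\varepsilon)$. Here $f$ is a smooth embedding into a Euclidean space, and $\varepsilon$ has independent Laplace coordinates of arbitrary scales.

**Illustrative Example 2: Signal-Dependent Noise.** Embed $\mathcal S^m$ smoothly in a torus of the same dimension. From the embedded point, run a nondegenerate diffusion with arbitrary smooth drift and covariance, for an independent gamma time of integer shape. Observe $h$ of the endpoint. Both the bias and the spread of this noise depend on the signal.

**Illustrative Example 3: Outliers and Dropout.** With probability $\eta(s^m)$, where $\sup\eta<1/2$, replace $s^m$ by a draw from any bounded conditional density. Observe $h$ of the result, without knowing whether a replacement took place. In addition, any regular channel may have its output erased with a smooth signal-dependent probability less than one.

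**Causally Structured Latent Variables.** Following Morioka & Hyvärinen (2024), the latent density is

$$p(s)\propto q(s)\prod_m e^{\bar\phi^m(s^m)},\qquad q(s)=\exp\sum_{a,b}\lambda_{ab}\,\phi(s_a,s_b). \tag{2}$$

The function $\phi$ is smooth, and the within-group potentials $\bar\phi^m$ are arbitrary smooth functions. The matrix $\Lambda=(\lambda_{ab})$ vanishes within groups, and $\lambda_{ab}\ne0$ represents an edge $a\to b$. We assume $\lambda_{ab}\lambda_{ba}=0$; longer cycles are allowed. Two variables joined by an edge are *neighbors*. Superscripts on $\phi$ denote partial derivatives, as in $\phi^{112}=\partial_x^2\partial_y\phi$.

**Alternative Models.** We compare the true model with a much larger class. An *alternative model* has $M$ groups of any sizes $\tilde d_m$, any regular channels $\tilde K^m$, and any density

$$\tilde p(\tilde s)\propto\exp\Big(\sum_m\tilde\phi^m(\tilde s^m)+\sum_{\{a,b\}}\tilde\phi_{ab}(\tilde s_a,\tilde s_b)\Big) \tag{3}$$

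on a product of cubes $\tilde{\mathcal S}^m$. The second sum runs over all pairs in different groups, and each pair has its own smooth potential.

**Definition 2** (Identifiability). The true model is *identifiable* if the following hold for every alternative model with the same distribution of $x$.

1. There are smooth maps $\theta^m:\tilde{\mathcal S}^m\to\mathcal S^m$ such that $(\theta^1(\tilde s^1),\dots,\theta^M(\tilde s^M),x)$ has the same distribution as $(s,x)$. In particular, $\tilde d_m\ge d_m$.
2. If $\tilde d_m=d_m$, then $\theta^m$ is a permutation followed by variable-wise diffeomorphisms.

Under noise, the value of $s$ cannot be computed from $x$. Definition 2 gives what can be known: the latent distribution, the channels, and the posterior distribution of $s$ given $x$.

## 4 Identifiability of Representation Learning

We begin with explicit conditions. A variable *touches* a group if it belongs to that group or has a neighbor in it. A neighbor $c$ of $b\in\mathcal V^m$ is *private* if $b$ is its only neighbor in $\mathcal V^m$. Put

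$$\Delta=\phi^{12}\phi^{1122}-\phi^{112}\phi^{122}.$$

The following Theorem is proven in Supplementary Materials A and B.

**Theorem 1.** Assume the model given by Eqs. 1 and 2, with $M\ge3$ and regular channels, and also the following:

- **A1** (Graph) For every $b\in\mathcal V^m$ and any two groups other than $m$, some private neighbor of $b$ touches neither of them.
- **A2** (Potential) $\Delta\ne0$ on a dense subset of $[0,1]^2$. For every nonzero weight $\lambda$, each of the families $\{e^{\lambda\phi(\cdot,y)}\}_y$ and $\{e^{\lambda\phi(y,\cdot)}\}_y$ spans a dense subspace of $C^\infty[0,1]$.

Then the model is identifiable.

Assumption A1 says that the influence of each variable spreads over enough groups. It holds if every variable has at least three neighbors, the undirected graph has no cycle of length at most four, and variables of one group are at graph distance at least five. In that case, any other group touches at most one neighbor of $b$.

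For example, take ten groups and several copies of the Petersen graph, each with one vertex in every group. The copies are coupled by the within-group potentials. With enough differently labeled copies, every pair of groups interacts directly.

Assumption A2 combines non-factorizability with a completeness condition on a single edge. For positive weights, it holds for the smoothed Laplace potential suggested by Morioka & Hyvärinen (2024),

$$\phi(x,y)=-\sqrt{(y-\alpha\tanh\beta x)^2+\varepsilon},\qquad \alpha\beta\neq0,\ \varepsilon>0$$

(Supplementary Material E).

Our second result needs no sparsity. A property holds for *generic* $\phi$ if it holds on a countable intersection of dense open subsets of $C^\infty([0,1]^2)$. By Baire's theorem, such a set is dense. The proof is in Supplementary Materials A and C.

**Theorem 2.** Let $\Lambda$ satisfy the following:

- **B1** (Graph) Every variable has neighbors in at least three groups.
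- **B2** (Weights) The nonzero weights are distinct. For each $m$, the vectors $(\lambda_{bc})_{b\in\mathcal V^m}$ and $(\lambda_{cb})_{b\in\mathcal V^m}$, $c\notin\mathcal V^m$, together span $\mathbb R^{d_m}$.

Then, for generic $\phi$, the model given by Eqs. 1 and 2 is identifiable for all within-group potentials and all regular channels.

The generic set depends only on $\Lambda$, so the noise may be chosen adversarially after $\phi$. The rank condition in B2 follows from the nondegeneracy assumption of the noiseless theory. The Theorem applies, for instance, to four groups of equal size with all inter-group edges present and almost any weights.

The case $d_m=1$ is of separate interest. There, Theorem 2 identifies a nonparametric pairwise graphical model of minimum degree three, when each variable is measured once with unknown nonclassical error.

Some strengthening of the noiseless graph condition is unavoidable.

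**Proposition 1.** Suppose that $b\in\mathcal V^m$ has exactly one neighbor and that $\bar\phi^m$ does not involve $s_b$. Then, for every $\phi$, there are regular channels for which the model is not identifiable.

*Proof.* Let $x$ equal $s$, except that $s_b$ is replaced by an independent uniform variable with probability $1/3$. Then $K^m$ is $\frac23$ of the identity plus $\frac13$ of a projection. It is invertible on $L^2$, hence regular. The density of $x$ is $\frac23p+\frac13\int p\,ds_b$, which has the form of Eq. 3. Thus $\tilde s=x$ defines an alternative model. But $s$ is not a function of $x$. ∎

The idea behind both Theorems is the following. In a pairwise model, the score with respect to one group is a sum of terms that each involve only one other group. Integration by parts turns this into a linear identity. Unlike the log-density, a linear identity can be carried through the channels by unbiased estimators. The identity of the alternative model thus becomes an identity for $p$, with unknown operators in place of its score terms.

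We use the neighbors of a variable to cancel all of these operators but one, and find that the remaining one is a differential operator. It is also bounded on $\mathcal R^m$, which forces its order to be zero. Hence the alternative scores correspond to functions of the true latent variables.

## 5 Identifiability of Causal Discovery

We next consider the graph. Where $\phi^{12}\ne0$, put

$$\kappa=\frac{\Delta}{(\phi^{12})^3}=\frac{\partial_x\partial_y\log|\phi^{12}|}{\phi^{12}}.$$

This function is invariant under variable-wise changes of coordinates. The following Theorem is proven in Supplementary Material D.

**Theorem 3.** Assume the conditions of Theorem 1, or those of Theorem 2 with generic $\phi$. Consider an alternative model with the same group sizes and the same distribution of $x$, and relabel its variables as in Definition 2. Then $\tilde\phi_{ab}^{12}\not\equiv0$ exactly when $a$ and $b$ are neighbors. Assume in addition:

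- **C1** (Alternative model) $\tilde p$ has the form of Eq. 2, with some potential $\tilde\phi$ and weights satisfying $\tilde\lambda_{ab}\tilde\lambda_{ba}=0$.
- **C2** (Asymmetry) At the four corners of $[0,1]^2$, $\phi^{12}$ is nonzero and $|\kappa|$ takes four different values.

Then $\tilde\Lambda=\gamma\Lambda$ or $\tilde\Lambda=\gamma\Lambda^{\mathsf T}$ for a constant $\gamma\ne0$.

Assumption C2 holds on a dense open set of potentials, so it adds nothing to the genericity in Theorem 2. The remaining ambiguities cannot be removed, since $\phi$ can be rescaled and its arguments exchanged. They are common to the whole graph, so the direction of one edge determines all the others. Since the entire latent distribution is identified, so are the conditional independences within groups.

## 6 Discussion

Invertibility of the mixing is therefore not essential to CRL by grouping. The interactions between groups take the place of repeated measurements. For estimation, it follows that any maximizer of the population likelihood among alternative models of the correct sizes gives the true posterior of the latent variables, up to the stated ambiguities. We have not studied finite-sample rates or algorithms.

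Two common sources of noise can be placed after a regular channel. If we observe Poisson counts with intensities $x$, their generating function gives the Laplace transform of $x$. If $x$ is bounded and we observe it with added centered Gaussian noise, the quadratic growth of the cumulant generating function gives the unknown noise covariance. In both cases the distribution of $x$ is determined, so our Theorems hold among models with the same type of final layer. However, Gaussian noise followed by an unknown nonlinearity is not regular, and we do not cover it.

There are other limitations. One neighbor does not suffice and neighbors in three groups generically do, but neighbors in exactly two groups remain an open case. In particular, our results do not cover $M=3$. The genericity in Theorem 2 is topological, and does not certify a given potential as Theorem 1 does. Finally, we assume bounded latent variables, a known grouping, and noise that is independent across groups.

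## 7 Conclusion

We proved that pairwise interactions between groups identify latent causal variables through unknown regular channels. The latent distribution, the noise and the graph are determined by one observational distribution, without an invertible or additive observation model and without repeated measurements.

# Supplementary Materials

## A A General Identifiability Condition

We write $E$ and $\tilde E$ for expectations in the two models, and $p_m$ and $\tilde p_m$ for the marginal densities of group $m$. All latent densities are bounded above and away from zero. Hence the various $L^2$ norms are equivalent, and $E\prod_m u_m(s^m)$ is a continuous multilinear form on the spaces $L^2(\mathcal S^m)$.

For a regular channel, the closed graph theorem shows that multiplication by a smooth $\alpha$ is bounded on $\mathcal R^m$. Applied again, to the map from $\alpha$ to this operator, it gives constants $C$ and $r$ such that

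$$\|\alpha u\|_{\mathcal R^m}\le C\|\alpha\|_{C^r}\|u\|_{\mathcal R^m}. \tag{4}$$

Since $1\in\mathcal R^m$, the smooth functions embed continuously in $\mathcal R^m$, and $\mathcal R^m$ is dense in $L^2$.

For a linear map $T$ acting on functions of $s^m$, and for $b\in\mathcal V^m$, put

$$(\operatorname{ad}_bT)u=s_b\,Tu-T(s_bu).$$

The *interaction functions* of group $m$ are the functions $s^m\mapsto\log p(s^m,y)-\log p(s^m,y')$, where $y$ and $y'$ are values of $s^{-m}$.

**Proposition 2.** A model with regular channels is identifiable if the following hold.

- **P1** (Rigidity) Let $o$ be any group, and let $T_l:C^\infty(\mathcal S^l)\to L^2(\mathcal S^o\times\mathcal S^l)$, $l\ne o$, be any continuous linear maps with
$$\sum_{l\ne o}E\Big[(T_lu_l)\prod_{j\ne o,l}u_j\Big]=0\quad\text{for all }u_j\in C^\infty(\mathcal S^j). \tag{5}$$
Then for every $m\ne o$ and $b\in\mathcal V^m$, we have $\operatorname{ad}_b^nT_m=0$ for some $n$.
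- **P2** (Completeness) For every $m$, if $u\in L^2(\mathcal S^m)$ and $E[u\mid s^{-m}]=0$, then $u=0$.
- **P3** (Separation) For every $m$, the interaction functions separate the points of $\mathcal S^m$, and their gradients span $\mathbb R^{d_m}$ at every point.
- **P4** (Variability) For every $m$, there is a dense set of points of $\mathcal S^m$ at which no nonzero functional $\sum_{b\in\mathcal V^m}(\alpha_b\partial_b^2+\beta_b\partial_b)$ annihilates all the interaction functions.

*Proof.* Take an alternative model with the same distribution of $x$.

**Transport between the Latent Spaces.** For square-integrable statistics $g_j(x^j)$, we have

$$E\prod_jK^jg_j=E\prod_jg_j(x^j)=\tilde E\prod_j\tilde K^jg_j.$$

If $\tilde K^mg=0$, then $K^mg=0$ by P2 and the density of each $\mathcal R^j$ in $L^2$. Thus $W_m(\tilde K^mg)=K^mg$ defines a bounded surjection $W_m:\tilde{\mathcal R}^m\to\mathcal R^m$. It satisfies $W_m1=1$ and

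$$\tilde E\prod_jw_j=E\prod_jW_jw_j\qquad(w_j\in\tilde{\mathcal R}^j). \tag{6}$$

Let $L_m$ be any bounded right inverse of $W_m$. One exists because these are Hilbert spaces.

**The Score Identity.** Let $\tilde\Phi_{ol}(\tilde s^o,\tilde s^l)$ be the sum of the potentials between groups $o$ and $l$ in Eq. 3. Fix a coordinate $i$ of $\tilde s^o$ and a smooth function $\chi(\tilde s^o)$ supported in the interior of the cube. Then $\partial_i(\chi\tilde p)=\tilde p\sum_{l\ne o}\sigma_l$, where

$$\sigma_l(\tilde s^o,\tilde s^l)=\chi\,\partial_i\tilde\Phi_{ol}+\frac{\partial_i\chi+\chi\,\partial_i\tilde\phi^o}{M-1}.$$

The integral of $\partial_i(\chi\tilde p)$ over $\tilde s^o$ vanishes. Therefore, for all smooth $u_j$,

$$\sum_{l\ne o}\tilde E\Big[\sigma_l\prod_{j\ne o}L_ju_j\Big]=0. \tag{7}$$

The Fourier series of a smooth periodic extension gives $\sigma_l=\sum_k\xi_{lk}(\tilde s^o)\zeta_{lk}(\tilde s^l)$, with $\sum_k\|\xi_{lk}\|_{C^r}\|\zeta_{lk}\|_{C^r}<\infty$ for every $r$. Define

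$$T_lu=\sum_k(W_o\xi_{lk})\;W_l(\zeta_{lk}L_lu).$$

By Eq. 4 for the two models, the series converges and $T_l$ is continuous. Applying Eq. 6 term by term turns Eq. 7 into Eq. 5.

Fix $m\ne o$, and put $\sigma=\int\sigma_m(t,\cdot)\,\tilde p_o(t)\,dt$. This is a smooth function of $\tilde s^m$. Since $W_o$ preserves means,

$$Au:=\int p_o\,T_mu\,ds^o=W_m(\sigma L_mu).$$

The right side defines a bounded operator on $\mathcal R^m$. By P1 and Lemma 1 below, it is multiplication by a bounded function $\tau_\sigma$.

This holds for every choice of $L_m$. If $W_mw=0$, we may replace $L_mu$ by $L_mu+(Eu)w$. Then $A$ changes by $u\mapsto(Eu)W_m(\sigma w)$. A multiplication operator of rank at most one is zero, so $W_m(\sigma w)=0$. Consequently,

$$W_m(\sigma w)=\tau_\sigma\,W_mw\quad\text{for all }w\in\tilde{\mathcal R}^m. \tag{8}$$

**Construction of the Maps.** Let $o$ and $i$ vary, and let $\chi$ run through a countable set with dense span in $L^1$. This gives a sequence $\boldsymbol\sigma$ of functions of $\tilde s^m$, and a corresponding sequence $\boldsymbol\tau$ of functions of $s^m$. Let $\mathcal F_m$ be the σ-field generated by $\boldsymbol\sigma$.

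Each $\partial_i\tilde\Phi_{om}(t,\cdot)$ is a uniform limit of affine combinations of members of $\boldsymbol\sigma$. Thus $\tilde\Phi_{om}(t,\cdot)-\tilde\Phi_{om}(0,\cdot)$ is $\mathcal F_m$-measurable for all $o$ and $t$. The conditional density of $\tilde s^{-m}$ given $\tilde s^m$ depends on $\tilde s^m$ only through these differences. Replacing one factor at a time, we get

$$\tilde E\prod_jw_j=\tilde E\prod_j\tilde E[w_j\mid\mathcal F_j]\qquad(w_j\in L^2(\tilde{\mathcal S}^j)). \tag{9}$$

By Eqs. 6 and 8, every polynomial $Q$ in finitely many arguments satisfies

$$\tilde E[Q(\boldsymbol\sigma)w]=E[Q(\boldsymbol\tau)W_mw]\qquad(w\in\tilde{\mathcal R}^m). \tag{10}$$

Take $w=1$. The sequences $\boldsymbol\sigma$ and $\boldsymbol\tau$ have bounded entries and the same moments, hence the same distribution. So $J_m:F(\boldsymbol\sigma)\mapsto F(\boldsymbol\tau)$ is an isometry of $L^2(\mathcal F_m,\tilde p_m)$ into $L^2(p_m)$. Polynomials are dense in its domain, so Eq. 10 says that

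$$J_m^*W_mw=\tilde E[w\mid\mathcal F_m]. \tag{11}$$

Eqs. 6, 9 and 11 give

$$E\prod_ju_j=\tilde E\prod_jJ_j^*u_j \tag{12}$$

for $u_j\in\mathcal R^j$, and by density for all $u_j\in L^2$. By P2, $J_m^*$ is injective, so the isometry $J_m$ is onto. Hence $s^m=F^m(\boldsymbol\tau)$ almost surely, for a Borel map $F^m$ with values in $\mathcal S^m$. Put $\theta^m=F^m(\boldsymbol\sigma)$. Then $J_m^*u=u\circ\theta^m$, and $\theta^m$ generates $\mathcal F_m$ up to null sets.

Eq. 12 now says that $\theta=(\theta^1,\dots,\theta^M)$ carries $\tilde p$ to $p$. Eq. 11 says that $\tilde E[\tilde K^mg\mid\mathcal F_m]=(K^mg)\circ\theta^m$. Together with Eq. 9, for bounded $u_j$ and $g_j$, these give

$$\tilde E\prod_ju_j(\theta^j)g_j(x^j)=\tilde E\prod_j(u_j\,K^jg_j)\circ\theta^j=E\prod_ju_j(s^j)g_j(x^j).$$

Thus $(\theta(\tilde s),x)$ and $(s,x)$ have the same distribution.

**Smoothness.** Let $\rho=p/\prod_jp_j$ and $\tilde\rho=\tilde p/\prod_j\tilde p_j$. Under $\prod_j\tilde p_j$, the functions $\tilde\rho$ and $\rho\circ\theta$ have the same integral against every product $\prod_jw_j$. Indeed, in both integrals we may replace $w_j$ by $\tilde E[w_j\mid\mathcal F_j]$, after which Eq. 12 applies. Therefore

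$$\tilde\rho=\rho\circ\theta\quad\text{almost everywhere}. \tag{13}$$

By P3 and compactness, there are $y_1,\dots,y_k$ such that $\iota=(\log\rho(\cdot,y_i))_{i\le k}$ is a smooth embedding of $\mathcal S^m$. This remains true when the $y_i$ are moved slightly. The image of a set of full measure under $\theta^{-m}=(\theta^j)_{j\ne m}$ is dense. By Fubini's theorem, we may therefore take $y_i=\theta^{-m}(\tilde y_i)$, with Eq. 13 valid almost everywhere on each slice $\tilde s^{-m}=\tilde y_i$.

Then $\iota\circ\theta^m$ agrees almost everywhere with a smooth map, whose values lie in the compact set $\iota(\mathcal S^m)$. Composing with the inverse of $\iota$ gives a smooth version of $\theta^m$. For these versions, Eq. 13 holds everywhere. The image of $\theta^m$ is compact and has full measure, so $\theta^m$ is onto and $\tilde d_m\ge d_m$.

**From Groups to Single Variables.** Suppose that $\tilde d_m=d_m=d$. If the Jacobian of $\theta^m$ were singular at a point, the ball of radius $\delta$ around that point would have an image of volume $o(\delta^d)$. This image has probability at least $c\delta^d$ for some $c>0$, which contradicts the boundedness of $p_m$. So the Jacobian is invertible everywhere.

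Let $i\ne j$ be coordinates of $\tilde s^m$. By Eq. 3, $\partial_i\partial_j\log\tilde\rho$ does not depend on the other groups. The same holds for $\partial_b\partial_{b'}\log\rho$ when $b\ne b'$ are in $\mathcal V^m$. The chain rule in Eq. 13, with the surjectivity of $\theta^{-m}$, shows that

$$\sum_{b\in\mathcal V^m}\big(\partial_i\theta_b\,\partial_j\theta_b\;\partial_b^2+\partial_i\partial_j\theta_b\;\partial_b\big)$$

annihilates every interaction function at $\theta^m(\tilde s^m)$. By P4, $\partial_i\theta_b\,\partial_j\theta_b=0$ on a dense set, and hence everywhere. The invertible Jacobian therefore has exactly one nonzero entry in each row and column. By continuity, their positions are constant. Since $\theta^m$ is onto, it is a permutation followed by variable-wise diffeomorphisms. ∎

**Lemma 1.** Let $K^m$ be regular, and let $A$ be a bounded operator on $\mathcal R^m$. Suppose that for each $b\in\mathcal V^m$, some $\operatorname{ad}_b^nA$ vanishes on the smooth functions. Then $A$ is multiplication by a bounded function.

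*Proof.* First let $B$ be a bounded operator commuting with all the $s_b$, and put $\tau=B1$. Then $Bu=\tau u$ for polynomials $u$. These are dense in $\mathcal R^m$ by Eq. 4 and Definition 1. Passing to almost everywhere convergent subsequences extends the equality to all $u$. Moreover,

$$\|\tau\|_\infty=\lim_{j\to\infty}\|\tau^j\|_2^{1/j}\le\lim_{j\to\infty}\|B^j\|^{1/j}. \tag{14}$$

By density, the hypothesis holds on all of $\mathcal R^m$. The maps $\operatorname{ad}_b$ are commuting bounded derivations, so all sufficiently long products of them annihilate $A$. Assume $A\neq0$, and let $n$ be the greatest length of a product that does not.

Suppose $n\ge1$. By polarization, some linear combination $\delta$ of the $\operatorname{ad}_b$ has $B=\delta^nA\ne0$. This $B$ commutes with all the $s_b$. Since $\delta^{n+1}A=0$, the Leibniz rule gives

$$\delta^{nj}(A^j)=\frac{(nj)!}{(n!)^j}\,B^j.$$

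Thus $\|B^j\|^{1/j}\le n!\,\|\delta\|^n\|A\|/((nj)!)^{1/j}\to0$. By Eq. 14, $B=0$, a contradiction. So $n=0$, and the first paragraph applies to $A$. ∎

**General Test Functions.** For $U\in C^\infty(\mathcal S^{-o})$, let $T_l$ act on $s^l$, with the remaining variables as parameters. This action commutes with differentiation in the parameters and with multiplication by smooth functions of them. It satisfies $\|T_lU\|_2\le C\|U\|_{C^r}$ for some $r$. Polynomials are dense in $C^r$, so Eq. 5 implies

$$\sum_{l\ne o}\int p\;T_lU\,ds=0\quad\text{for all }U\in C^\infty(\mathcal S^{-o}). \tag{15}$$

## B Proof of Theorem 1

We verify P1–P4. For neighbors $b$ and $c$, let $\psi_{bc}(s_b,s_c)$ be the factor of Eq. 2 that belongs to their edge.

**Isolating One Operator.** Assume Eq. 15, and fix $m\ne o$ and $b\in\mathcal V^m$. For each $l\ne o,m$, choose a private neighbor $c_l$ of $b$ that touches neither $o$ nor $l$. Let $\mathcal C$ be the set of these variables, and put $n=|\mathcal C|$ and $\partial_{\mathcal C}=\prod_{c\in\mathcal C}\partial_c$. Let $y$ denote the variables outside groups $o$ and $m$.

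Let $\pi_c$ be the product of the edge factors at $c$ and the within-group factor of its group. Let $\pi_{\mathcal C}$ be the product of all the factors occurring in some $\pi_c$, $c\in\mathcal C$, each taken once. It does not involve $s^o$. Take

$$U=u(s^m)\,\partial_{\mathcal C}h(y)/\pi_{\mathcal C},$$

where $u$ and $h$ are smooth and $h$ is supported in the interior.

Let $l\ne o,m$ and $c=c_l$. The function $\pi_c$ involves neither $s^o$ nor $s^l$, while $p/\pi_c$ and $\pi_c/\pi_{\mathcal C}$ do not involve $s_c$. Therefore

$$p\,T_lU=\partial_c\Big\{\frac p{\pi_c}\,T_l\Big[\frac{\pi_c}{\pi_{\mathcal C}}\,u\,\partial_{\mathcal C\setminus c}h\Big]\Big\},$$

which integrates to zero. Only the term $l=m$ remains in Eq. 15.

Put $\omega=p/\pi_{\mathcal C}$ and $\psi=\prod_{c\in\mathcal C}\psi_{bc}$. The neighbors are private, so $\pi_{\mathcal C}/\psi$ does not involve $s^m$. The remaining term thus says that $\partial_{\mathcal C}F=0$, where

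$$F(y)=\int\omega\,\psi\,T_m[u/\psi]\,ds^o\,ds^m.$$

**Obtaining the Commutator.** It follows that the alternating sum of $F$ over the corners of any box $\prod_{c\in\mathcal C}\{y_c,y'_c\}$ vanishes. Write $f_c=\psi_{bc}(\cdot,y_c)$ and $g_c=\psi_{bc}(\cdot,y'_c)$, and replace $u$ by $u\prod_cf_cg_c$. We obtain

$$\sum_{I\subset\mathcal C}(-1)^{n-|I|}\int\omega\prod_{c\in I}f_c\prod_{c\in\mathcal C\setminus I}g_c\;T_m\Big[u\prod_{c\in I}g_c\prod_{c\in\mathcal C\setminus I}f_c\Big]ds^o\,ds^m=0.$$

The weight $\omega$ does not involve the variables in $\mathcal C$, and the expression is linear and continuous in each $f_c$ and each $g_c$. By A2, it vanishes for arbitrary smooth functions $f_c,g_c$ of $s_b$.

Take $g_c>0$ and $f_c=s_bg_c$. Put $g=\prod_cg_c$, and replace $u$ by $u/g$. With $Z=(\operatorname{ad}_b^nT_m)u$, this gives

$$\int\omega\,g(s_b)\,Z\,ds^o\,ds^m=0. \tag{16}$$

This holds for all $y$ and all positive smooth $g$, hence for all smooth $g$.

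For each variable $a\ne b$ in groups $o$ and $m$, choose a private neighbor $z_a$ that does not touch the other of these two groups. Then $z_a$ lies outside both groups, and $a$ is its only neighbor in them. In particular, the $z_a$ are distinct and lie outside $\mathcal C$. Up to a positive function of $y$,

$$\omega=\omega_0\prod_a\psi_{az_a}(s_a,s_{z_a}),$$

where $\omega_0>0$ involves none of the $s_{z_a}$. Vary these variables in Eq. 16 and apply A2. It follows that $\omega_0Z$ is orthogonal to all products of smooth univariate functions. Hence $Z=0$, which proves P1.

**The Other Conditions.** For P2, choose a private neighbor of each variable in group $m$ and argue as in the last paragraph.

Let $c$ be a private neighbor of $b$. Varying only $s_c$ gives the interaction functions $\log\psi_{bc}(s_b,y)-\log\psi_{bc}(s_b,y')$, up to constants. If these all took equal values at $t\ne t'$, then $\psi_{bc}(t,\cdot)$ would be a multiple of $\psi_{bc}(t',\cdot)$. If they all had zero derivative at $t$, then $\partial_t\psi_{bc}(t,\cdot)$ would be a multiple of $\psi_{bc}(t,\cdot)$. In either case, a nonzero distribution would annihilate a family that has dense span by A2. This proves P3.

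Finally, suppose that a functional as in P4 annihilates all the interaction functions. Apply it to $\log p$ and differentiate in $s_c$. If $b\to c$, this gives

$$\alpha_b\phi^{112}(s_b,y)+\beta_b\phi^{12}(s_b,y)=0\quad\text{for all }y.$$

This equation and its derivative in $y$ form a linear system with determinant $-\Delta(s_b,y)$. By A2, $\alpha_b=\beta_b=0$ whenever $s_b$ lies in a certain dense set. The case $c\to b$ is symmetric. This proves P4, and Proposition 2 gives the Theorem. ∎

## C Proof of Theorem 2

Take $\phi$ with the properties G1–G3 of Lemma 2 below. We again verify P1–P4.

**Rigidity.** Assume Eq. 15. Replace $T_j$ by $u\mapsto e^{\bar\phi^o+\bar\phi^j}T_j(e^{-\bar\phi^j}u)$. This does not affect whether $\operatorname{ad}_b^nT_j$ vanishes, and Eq. 15 now holds with $q$ in place of $p$.

Fix $m\ne o$ and $b\in\mathcal V^m$. By B1, $b$ has neighbors $c\in\mathcal V^l$ and $c'\in\mathcal V^k$, where $l$, $k$ and $o$ are distinct. Fix $g,h\in\mathcal D$, and take the functions supplied by G1 for a large $n$. Put

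$$G=g_1(s_c)-s_bg_0(s_c),\qquad H=h_1(s_{c'})-s_bh_0(s_{c'}),\qquad U=GH\,u(s^m)\,v.$$

Here $u$ is smooth, and $v$ is a smooth function of the variables other than $s^o,s^m,s_c,s_{c'}$.

If $X$ does not involve $s_c$ and $\|X\|_1=O(\Gamma)$, then $\int qGX=O(1/n)$ by G1. The same holds for $H$ and $s_{c'}$. For $j\ne o,m,l$, we have $T_jU=G\,T_j[Huv]$, and for $j=l$ we have $T_lU=H\,T_l[Guv]$. Once $n$ exceeds the order $r$ in the continuity bounds of the $T_j$, all these terms contribute $O(1/n)$ to Eq. 15.

For $T=T_m$ and $Z=(\operatorname{ad}_b^2T)u$, direct expansion gives

$$TU=v\,g_0h_0\,Z+G\,v\,\big[h_1Tu-h_0T(s_bu)\big]+H\,v\,g_0\big[s_bTu-T(s_bu)\big].$$

The last two terms also contribute $O(1/n)$. Hence $\int q\,v\,g_0h_0\,Z=O(1/n)$. By the last inequality in G1, $\int q\,v\,gh\,Z=O(1/n)$. This integral does not depend on $n$, so it is zero.

Varying $g$, $h$ and $v$ gives $\int qZ\,ds^o\,ds^m=0$. By G2, $Z=0$, which proves P1.

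**The Other Conditions.** P2 follows by applying G2 to $e^{\bar\phi^m}u$.

Let $\mathcal I$ be the closed span in $C^2(\mathcal S^m)$ of the constants and the interaction functions. Integrate $\log p$ in a variable $s_c$, $c\notin\mathcal V^m$, against the measures in G3. This shows that $\mathcal I$ contains $\sum_{b\in\mathcal V^m}\lambda_{bc}s_b^j$ and $\sum_{b\in\mathcal V^m}\lambda_{cb}s_b^j$ for the powers $j=1,2$. By B2, $\mathcal I$ contains every $s_b$ and every $s_b^2$. This gives P3 and P4, and Proposition 2 gives the Theorem. ∎

Fix a countable set $\mathcal D\subset C_c^\infty(0,1)$ that is dense in $L^2$.

**Lemma 2.** Under B1 and B2, a generic $\phi$ has the following properties.

- **G1** Let $c,c'$ be neighbors of $b$ in different groups, let $g,h\in\mathcal D$, and let $n\ge1$. There are smooth functions $g_0,g_1$ of $s_c$ and $h_0,h_1$ of $s_{c'}$ such that each of
$$\Gamma\Big\|\int q\,(g_1-s_bg_0)\,ds_c\Big\|_\infty,\qquad\Gamma\Big\|\int q\,(h_1-s_bh_0)\,ds_{c'}\Big\|_\infty,$$
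$$\Big\|\int q\,\big(g_0h_0-g(s_c)h(s_{c'})\big)\,ds_c\,ds_{c'}\Big\|_2$$
is less than $1/n$. Here $\Gamma$ is one plus the sum of the $C^n$ norms of the four functions.
- **G2** For all $o\ne m$, if $Z\in L^2(\mathcal S^o\times\mathcal S^m)$ and $\int qZ\,ds^o\,ds^m=0$, then $Z=0$.
- **G3** Each of the pairs $(t,0)$, $(t^2,0)$, $(0,t)$, $(0,t^2)$ is a $C^2$ limit of pairs $\big(\int\phi(t,y)\,\ell(dy),\int\phi(y,t)\,\ell(dy)\big)$, where $\ell$ is a finitely supported signed measure of total mass zero.

*Proof.* We write the properties as countably many open conditions, and show that each is dense. For G1 and G2 we add small rapid oscillations to $\phi$, through which a variable records the values of its neighbors.

**Weighted Power Sums.** Let $D$ be the total number of variables. For each $c$, define $P^c(s)\in\mathbb R^{4D}$ by

$$P^c_j=\sum_a\lambda_{ac}(s_a)^j,\qquad P^c_{2D+j}=\sum_a\lambda_{ca}(s_a)^j,\qquad 1\le j\le2D.$$

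We claim that for every neighbor $b$ of $c$ there are real polynomials $R_0,R_1$ with

$$R_1(P^c)=s_bR_0(P^c),\qquad R_0(P^c)\not\equiv0. \tag{17}$$

Suppose $b\to c$; the other case is the same. Let the parents of $c$ take complex values. The difference of two measures of the form $\sum_a\lambda_{ac}\delta_{s_a}$ has total mass zero and at most $2D$ atoms. By the Vandermonde determinant, $P^c_1,\dots,P^c_{2D}$ therefore determine this measure. If the parent values are distinct, the measure determines each of them, because the weights are distinct.

The polynomial map from the parent values to these power sums is thus generically one-to-one. In characteristic zero, such a map is birational onto its image (Harris, 1992, Lecture 7). This gives Eq. 17 with complex coefficients. Taking their real or imaginary parts gives real polynomials. In particular, $s_b$ is almost everywhere a function of $P^c$.

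**The Perturbation.** Fix a potential $\phi_0$ and an order $r$. For an integer $N$, put $\epsilon=N^{-4Dr-1}$ and

$$\phi_N(x,y)=\phi_0(x,y)+\epsilon\sum_{j=1}^{2D}\big[x^j\cos(N^jy)+y^j\cos(N^{2D+j}x)\big].$$

Then $\phi_N\to\phi_0$ in $C^r$. Since $\phi_0$ and $r$ are arbitrary, a condition is dense if $\phi_N$ always satisfies it for large $N$. Put $z_N(y)=(\cos N^jy)_{j\le4D}$. The function $q$ corresponding to $\phi_N$ is

$$q_N=q_0\prod_c\exp\big(\epsilon\,P^c\cdot z_N(s_c)\big).$$

Choose $\chi\in C_c^\infty((-1,1)^{4D})$ with integral one, and put $\hat\chi(\xi)=\int\chi(z)e^{\xi\cdot z}dz$. Let $\varrho$ be the density of $(\cos\vartheta_j)_{j\le4D}$ for independent uniform angles. It is smooth and positive on the open cube. For a polynomial $R$, define

$$\chi_R=R(-\epsilon^{-1}\nabla)\chi,\qquad k_R(y)=(\chi_R/\varrho)(z_N(y)).$$

Each fixed $C^n$ norm of $k_R$ grows at most polynomially in $N$. Integration by parts gives

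$$\int\chi_R(z)\,e^{\epsilon P\cdot z}dz=R(P)\,\hat\chi(\epsilon P).$$

Let $\mathcal Z$ be a set of variables, let $\gamma\in C_c^\infty((0,1)^{\mathcal Z})$, and let $R_c$, $c\in\mathcal Z$, be polynomials. We claim that, uniformly in the other variables,

$$\int q_N\,\gamma\prod_{c\in\mathcal Z}k_{R_c}(s_c)\,ds_{\mathcal Z}=\int q_0\,\Omega_N\,\gamma\prod_{c\in\mathcal Z}R_c(P^c)\,ds_{\mathcal Z}+O(N^{-\infty}). \tag{18}$$

Here $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$, and

$$\Omega_N=\prod_{c\in\mathcal Z}\hat\chi(\epsilon P^c)\prod_{c\notin\mathcal Z}\exp\big(\epsilon P^c\cdot z_N(s_c)\big).$$

The factor $\Omega_N$ does not depend on the $R_c$, and tends to one uniformly.

To prove Eq. 18, regard the integrand on the left as a function of $s_{\mathcal Z}$ and of separate angles $\vartheta_{cj}$, $c\in\mathcal Z$, evaluated at $\vartheta_{cj}=N^js_c$. Every derivative of this function is $O(\epsilon^{-\sum_c\deg R_c})$, which is a fixed power of $N$. Expand it in a Fourier series in the angles, with integer modes $(\nu_{cj})$.

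- The zero mode gives the integral on the right.
- The modes with $\max|\nu_{cj}|\ge N$ contribute $O(N^{-\infty})$ in total, by smoothness in the angles.
- For every other mode, some frequency $\sum_j\nu_{cj}N^j$ is a nonzero multiple of $N$. Repeated integration by parts in $s_c$ bounds its contribution by $O(N^{-\infty})$, uniformly. There are only polynomially many such modes.

This proves Eq. 18.

**Property G1.** Fix $b,c,c',g,h,n$. The condition is open, since its inequalities are strict and the same four functions serve for nearby $\phi$.

Take $R_0,R_1$ from Eq. 17. Since $R_0(P^c)\ne0$ almost everywhere, there is a polynomial $Q$ for which $(QR_0)(P^c)$ is as close to $1$ in $L^4$ as we wish. Indeed, we may approximate $R_0/(R_0^2+\eta)$ uniformly on the range of $P^c$, with $\eta>0$ small. Choose $Q',R'_0,R'_1$ for $c'$ in the same way, and put

$$g_i=g\,k_{QR_i},\qquad h_i=h\,k_{Q'R'_i}\qquad(i=0,1).$$

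By Eqs. 17 and 18 with $\mathcal Z=\{c\}$, we have $\int q_N(g_1-s_bg_0)\,ds_c=O(N^{-\infty})$. The same holds for $c'$. As $\Gamma$ grows polynomially, the first two quantities in G1 tend to zero.

By Eq. 18 with $\mathcal Z=\{c,c'\}$, the third quantity tends to

$$\Big\|\int q_0\,gh\,\big[(QR_0)(P^c)\,(Q'R'_0)(P^{c'})-1\big]\,ds_c\,ds_{c'}\Big\|_2.$$

This is less than $1/n$ for a suitable choice of $Q$ and $Q'$. So the condition is dense.

**Property G2.** Let $\mathcal Z$ be the set of variables outside groups $o$ and $m$. It suffices that the functions $\int qU\,ds_{\mathcal Z}$, with $U$ a smooth function of $s_{\mathcal Z}$, be dense in $L^2(\mathcal S^o\times\mathcal S^m)$. Fix a polynomial $f(s^o,s^m)$ with rational coefficients, and fix $n$. The condition that one of these functions lie within $1/n$ of $f$ is open.

Take $\gamma\ge0$, $\gamma\not\equiv0$, and put $e=\int q_0\gamma\,ds_{\mathcal Z}>0$. By B1, every variable of groups $o$ and $m$ has a neighbor in $\mathcal Z$. By Eq. 17, $f/e$ is almost everywhere a bounded measurable function of $(P^c)_{c\in\mathcal Z}$. It is therefore an $L^2$ limit of polynomials in these bounded quantities. Choose a sufficiently close polynomial, apply Eq. 18 to each of its monomials, and add the results. This gives a suitable $U$ for $\phi_N$ when $N$ is large.

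**Property G3.** Approximation of one of the listed pairs $(f_1,f_2)$ within $1/n$ is an open condition. Polynomials are dense in $C^\infty$, so consider a polynomial $\phi_0$ of degree less than $k$, where $k\ge3$. Add $\eta\,[f_1(x)y^k+x^kf_2(y)]$, with $\eta\ne0$ arbitrarily small. If $\ell$ is $1/\eta$ times a divided difference of order $k$, the resulting pair is exactly $(f_1,f_2)$. So this condition is dense as well. ∎

## D Proof of Theorem 3

After relabeling, $s_a=\theta_a(\tilde s_a)$ with diffeomorphisms $\theta_a$. The function $\log\tilde p-\log p\circ\theta$ is a sum of univariate functions. Taking mixed derivatives, the two potentials on each inter-group pair agree after this change of coordinates, up to univariate terms. We write $\simeq$ for equality up to such terms. By P3, $\phi^{12}\not\equiv0$, and the first claim follows.

Assume C1 and C2. For an undirected edge $e$, let $\gamma_e\neq0$ be the ratio of its alternative weight to its true weight. Then

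$$\phi\circ\Theta_e\simeq\gamma_e\tilde\phi.$$

Here $\Theta_e$ is a variable-wise diffeomorphism of the square, composed with the exchange of coordinates exactly when the two models orient $e$ differently. For two edges $e$ and $e'$, put $\Theta=\Theta_e\circ\Theta_{e'}^{-1}$ and $t=\gamma_e/\gamma_{e'}$. Then $\phi\circ\Theta\simeq t\phi$.

The positive number $\iint|\phi^{12}|$ is unchanged when $\phi$ is composed with $\Theta$, so $|t|=1$. The chain rule gives $\kappa\circ\Theta=\kappa/t$. The map $\Theta$ permutes the corners, so by C2 it fixes each of them. It therefore does not exchange the coordinates. Evaluating at a corner where $\kappa\ne0$ gives $t=1$.

Thus all the ratios $\gamma_e$ are equal, and either all edges keep their direction or all are reversed. ∎

## E Details of the Examples

By the closed graph theorem, any two complete norms on $\mathcal R^m$ that dominate the $L^2$ norm are equivalent. It therefore suffices to determine $\mathcal R^m$ as a set. An injective measurable $h$ does not change this set, so we omit it.

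**Example 1.** Let $\nu$ be the product Laplace density on $\mathbb R^k$. Let $\mathcal W$ be the Hilbert tensor product of $k$ copies of the Sobolev space $H^2(\mathbb R)$; its elements are continuous functions. Since $f$ is bounded, the density of $f(s^m)+\varepsilon$ is within constant factors of $\nu$.

In one dimension, with scale $\varsigma$, let $g\in L^2(\nu)$. Then $v=\nu*g$ is locally bounded and solves $v-\varsigma^2v''=g$. After multiplication by a smooth cutoff, $g\mapsto v$ is therefore bounded from $L^2(\nu)$ to $H^2$. Taking tensor products gives $\mathcal R^m\subset\{v\circ f:v\in\mathcal W\}$. Conversely, $g=\prod_i(1-\varsigma_i^2\partial_i^2)v$ is an unbiased estimator of $v\circ f$.

The space $\mathcal W$ is closed under multiplication by $C_c^\infty$ functions, and these are dense in it. Every smooth function on $\mathcal S^m$ is the pullback by $f$ of such a function. Hence the channel is regular.

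**Example 2.** Let $\mathcal L$ be the generator of the diffusion and $k$ the shape of the gamma time, whose rate we absorb into $\mathcal L$. The endpoint has a continuous positive density on the torus. The function $K^mg$ is the restriction of $(1-\mathcal L)^{-k}g$ to the embedded cube. By elliptic regularity and the maximum principle, $(1-\mathcal L)^{-k}$ maps $L^2$ onto $H^{2k}$. Thus $\mathcal R^m=H^{2k}(\mathcal S^m)$.

**Example 3.** The output density is bounded above and away from zero. We have $K^m=(1-\eta)I+\eta V$, where $V$ is a Markov operator with bounded kernel. As an invertible operator plus a compact one, $K^m$ is Fredholm of index zero on $L^2$. If $K^mg=0$, then $g=-\eta Vg/(1-\eta)$ is bounded, and $\sup\eta<1/2$ forces $\|g\|_\infty=0$. Hence $\mathcal R^m=L^2$.

Erasure with a smooth probability $\eta'<1$ replaces $\mathcal R^m$ by $(1-\eta')\mathcal R^m+\mathbb R\,\eta'$, which is the same space.

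**The Smoothed Laplace Potential.** Write $\mu(x)=\alpha\tanh\beta x$. For $\lambda>0$, we have $e^{\lambda\phi(x,y)}=F(y-\mu(x))$, where $F$ is a positive real-analytic Schwartz function.

Suppose that a distribution supported in $[0,1]$ annihilates one of the families in A2. After the change of variable $\mu$ where needed, its convolution with $F$ vanishes on an interval, and hence everywhere by analyticity. The Fourier transform of $F$ is nonzero near the origin, and that of the distribution is entire. So the distribution is zero, and density follows from the Hahn–Banach theorem.

Finally, $\phi^{12}$ never vanishes, and with $t=y-\mu(x)$,

$$\partial_x\partial_y\log|\phi^{12}|=3\mu'(x)\,\frac{\varepsilon-t^2}{(\varepsilon+t^2)^2}.$$

This is nonzero on a dense set, so A2 holds.
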